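# The Optimal Time of an Energy Peak for the Controlled Burgers Equation

Claude

*Autonomous unpublished manuscript*

**Summary.** The viscous Burgers equation is driven by a control acting on the whole domain, and the maximum over time of a function of the state is optimized at a quadratic price. On the circle, for any $L^2$ initial state and any continuous convex function of at most quadratic growth, the vanishing viscosity limit of the optimal value is computed. It is expressed through the uncontrolled flow and a second Burgers flow, run in quadratic time. For the kinetic energy the limit problem is then solved in closed form, on the circle (with the mean removed) and on an interval with Dirichlet conditions and a nonnegative initial state. If the price is below an explicit threshold, and apart from one borderline class of initial states, the optimal peak times converge to a limit which does not depend on the price. The peak profiles approach a sawtooth whose slope does not depend on the initial state.

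## 1 Introduction

We ask at which moment a controlled Burgers flow should reach its peak. The problem is
$$
\left\{\begin{array}{l}
\displaystyle\max_{\tau\in[0,T],\ u\in L^2(0,T;L^2)}\ J_\nu(\tau,u):=\phi(y(\tau))-\frac\alpha2\int_0^T\|u(t)\|^2\,dt,\\[3mm]
\text{subject to: }\quad y_t+yy_x=\nu y_{xx}+u,\qquad y(0)=y_0,
\end{array}\right.\tag{1}
$$
where $\alpha>0$ is the price of the control. Since $\tau$ is free, the first term amounts to the maximum of $\phi\circ y$ over $[0,T]$.

Problems of this type were studied by Court, Kunisch and Pfeiffer [7], who derived first and second-order optimality conditions and computed a critical point for a Burgers example in which $\phi$ is a localized kinetic energy. They observed that the control seems to wait for energy brought by the flow. They also pointed out that their method may need prior information on the location of $\tau$. This suggests a question which local conditions cannot answer: what determines the globally optimal $\tau$?

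We answer it in the limit $\nu\to0$, for controls acting on the whole domain. Let $F$ be the uncontrolled entropy solution issued from $y_0$. On the circle, for all $y_0,\psi\in L^2$, we prove that
$$
\lim_{\nu\to0}\ \sup_u\Big\{\langle\psi,y(\tau)\rangle-\frac\alpha2\int_0^\tau\|u\|^2dt\Big\}
=\langle a(\tau),F(\tau)\rangle+\frac1{2\alpha}\int_0^\tau\|a(\theta)\|^2d\theta,\tag{2}
$$
where $a$ is the entropy solution of $a_\theta=\frac\theta\alpha\,aa_x$, $a(0)=\psi$. The coupled state and adjoint equations are thus replaced by two independent Burgers equations, both of which may develop shocks. Convex functions $\phi$ are treated by taking a supremum over $\psi$.

For the kinetic energy this supremum can be calculated. Consider for instance the Dirichlet problem on $(0,1)$, with $y_0>0$ and $\phi(y)=\frac12\|y\|^2$. The equation
$$
\tau^2\|F(\tau)\|^2+2\tau\int_\tau^\infty\|F(t)\|^2dt=\frac23\tag{3}
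$$
then has a unique root $\tau_*$. For every fixed $\alpha$ below an explicit threshold, the optimal times converge to $\min(T,\tau_*)$ as $\nu\to0$, and the optimal peak states converge to $2x/\alpha$. The initial state thus fixes the time of the peak, and the price fixes its profile. The same time is optimal when the price is replaced by a large enough budget $\int\|u\|^2\le\gamma$. For a localized control, as in the example of [7], our results give only an upper bound.

Optimality conditions with free times were extended to hybrid parabolic problems in [8]. For distributed control of the Burgers equation we refer to [18], and to [17] for global turnpike properties of tracking problems with small targets. More is known when the initial datum is the control: see [1, 6] for the inviscid equation and [16] for extreme growth in the viscous one. Minimum-energy forcings of the Burgers equation appear in physics as instantons [11, 2], for forces that are smooth in space. A variational formula for the quasi-potential with conservative forcing is proved in [4]. Young [20] calibrates certain continuous minimizers of $\iint(y_t+yy_x)^2$, in connection with the Heisenberg group. The closest idea to ours is Brenier's recovery of uncontrolled entropy solutions from a convex problem of Benamou–Brenier type [5, 3]; see also [19]. To our knowledge, neither (2) nor (3) has appeared before.

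The proof uses three classical devices: the Alekseev–Gröbner formula [12], the relative entropy identity for linear equations [15], and the representation of a viscous term by Brownian noise, as in [10]. They combine here because of Galilean invariance, which provides an explicit solution of the linearized equation.

Section 2 fixes the framework and introduces a change of unknown. Section 3 proves (2). Section 4 deals with the kinetic energy and ends with examples.

**Notation.** We set $\mathbb T=\mathbb R/2\mathbb Z$ and $\langle f,g\rangle=\frac12\int_{\mathbb T}fg\,dx$, with associated norm $\|\cdot\|$. For odd functions this is the inner product of $L^2(0,1)$. The mean of $f$ is $\bar f=\langle f,1\rangle$, and $\phi^*$ is the convex conjugate of $\phi$.

## 2 Formulation of the problem

### 2.1 Setting

We consider problem (1) in two cases.

- **(P)** The periodic case: $y_0\in L^2(\mathbb T)$ and $u\in L^2(0,T;L^2(\mathbb T))$.
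- **(D)** The Dirichlet case: $y_0$ and $u$ are in addition odd. This is problem (1) on $(0,1)$ with $y(t,0)=y(t,1)=0$.

For $\nu>0$ the state equation has a unique solution in $L^2(0,T;H^1)\cap H^1(0,T;H^{-1})$. It depends continuously on $(y_0,u)$, it is smooth for smooth data, and it satisfies $\|y(t)\|\le\|y_0\|+\int_0^t\|u\|$. The $L^1$ distance between two solutions with the same control does not increase.

A family $(\tau_\nu,u_\nu)$ is called *asymptotically optimal* if $\sup J_\nu-J_\nu(\tau_\nu,u_\nu)\to0$ as $\nu\to0$. This includes any family of maximizers.

### 2.2 Comments on the uncontrolled flow

Let $S^\nu_t$ be the uncontrolled flow, and let $S_t=S^0_t$ be the flow of entropy solutions. We use the following classical facts, for $\nu\ge0$ and $f\in L^2(\mathbb T)$; see [13, 9, 14].

- **B1.** $S_t^\nu$ preserves the mean and oddness, commutes with translations, is an $L^1$ contraction, and increases no $L^p$ norm. The curve $t\mapsto S^\nu_tf$ is a weak solution and is continuous in $L^2$.
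- **B2** (Oleinik). $\partial_xS^\nu_tf\le1/t$.
- **B3** (Kuznetsov). $\|S_t^\nu f-S_tf\|_{L^1}\le C\sqrt{\nu t}\ \mathrm{TV}(f)$.
- **B4** (Hopf–Lax). If $f=h'$ with $h$ periodic, then $H(t,x)=\min_{z\in\mathbb R}\big(h(z)+\frac{(x-z)^2}{2t}\big)$ satisfies $H_x=S_tf$ and $H_t=-\frac12H_x^2$ almost everywhere.

Let $k$ be the periodic sawtooth given by $k(x)=1-x$ on $(0,2)$. Then $k'=-1+2\delta_0$ and $\|k\|^2=\frac13$.

**Lemma 1.** *Let $\sigma>0$, $\bar g=0$ and $g_x\ge-1/\sigma$. Then $g=\sigma^{-1}\int k(\cdot-\xi)\,d\mu(\xi)$ for a probability measure $\mu$ on $\mathbb T$. In particular $|g|\le1/\sigma$ and $\|g\|^2\le1/(3\sigma^2)$. The last inequality is an equality only if $\mu$ is a Dirac mass.*

*Proof.* Take $\mu=\frac12(1+\sigma g_x)$. The two sides have the same derivative and the same mean. The equality case follows from the strict convexity of $\|\cdot\|^2$. ∎

Together with B2, this gives
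$$|S_t^\nu f-\bar f|\le1/t.\tag{4}$$
We write $F_\nu(t)=S^\nu_ty_0$ and $F(t)=S_ty_0$. Then
$$\sup_{0\le t\le T}\|F_\nu(t)-F(t)\|\to0\quad\text{as }\nu\to0.\tag{5}$$
Indeed, uniform convergence in $L^1$ follows from B1, B3 and density. Along times $t_\nu\to t$, it is upgraded to $L^2$ by (4) if $t>0$, and by $\|F_\nu\|\le\|y_0\|$ if $t=0$.

### 2.3 Transformation of the problem

Let $\nu>0$. We denote by $P_\theta(f)$ the linearization of $S^\nu_\theta$ at $f$. It maps $v(0)$ to $v(\theta)$, where
$$v_r+(wv)_x=\nu v_{xx},\qquad w(r)=S^\nu_rf.\tag{6}$$
Its adjoint maps $c$ to $p(0)$, where
$$p_r+wp_x+\nu p_{xx}=0,\qquad p(\theta)=c.\tag{7}$$

Fix $\tau>0$. We replace the state at time $s$ by the state which would be reached at time $\tau$ if the control were switched off at time $s$:
$$Y(s)=S^\nu_{\tau-s}\,y(s),\qquad P(s)=P_{\tau-s}(y(s)).$$

**Lemma 2.** *Let $y_0$ be smooth, and let $u$ be smooth in $x$ and piecewise smooth in time. Then $Y(0)=F_\nu(\tau)$, $Y(\tau)=y(\tau)$ and $\partial_sY=P(s)u(s)$.*

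*Proof.* Set $w(s,t)=S^\nu_{t-s}y(s)$ for $s\le t$. As a function of $t$, the derivative $\partial_sw$ solves the linearized equation. Differentiating $w(s,s)=y(s)$ gives $\partial_sw(s,s)=y_t(s)-\partial_tw(s,s)=u(s)$. ∎

## 3 Computation of the value by duality

For $\psi\in L^2(\mathbb T)$, the dual state is
$$a(\theta)=-S_{\theta^2/(2\alpha)}(-\psi).$$
It solves $a_\theta=\frac\theta{2\alpha}(a^2)_x$ weakly, and $a_x\ge-2\alpha/\theta^2$. We define
$$
W(\tau,\psi,f)=\langle a(\tau),f\rangle+\frac1{2\alpha}\int_0^\tau\|a(\theta)\|^2d\theta,
\qquad
\Lambda_\nu(\tau,\psi)=\sup_u\Big\{\langle\psi,y(\tau)\rangle-\frac\alpha2\int_0^\tau\|u\|^2dt\Big\}.
$$
By B1, (4) and dominated convergence, $W$ is continuous in $(\psi,f)\in L^2\times L^2$.

### 3.1 Linearization of the system

The next lemma shows that the norm of the adjoint state is almost determined by the final state, whatever happened on the way.

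**Lemma 3.** *Let $f$ be smooth, let $\theta\ge0$, and set*
$$D(c)=\big\langle c^2,\,1-\theta\,\partial_xS_\theta^\nu f\big\rangle-\|P_\theta(f)^*c\|^2.$$
*Then $D(c)\ge0$ for all $c\in L^2$, and $D(c)\le2\nu\theta\|c_x\|^2$ for all $c\in H^1$.*

*Proof.* By density we may take $c$ smooth. Let $w$ and $p$ be as in (6) and (7), and set $\rho=1-rw_x$, which is nonnegative by B2. Since $w_x$ solves (6),
$$\rho_r+(w\rho)_x-\nu\rho_{xx}=-w_x+w_x=0.$$
Let $q=p_x$. We have $(p^2)_r+w(p^2)_x+\nu(p^2)_{xx}=2\nu q^2$, hence $\frac d{dr}\langle p^2,\rho\rangle=2\nu\langle q^2,\rho\rangle$. As $\rho(0)=1$,
$$D(c)=2\nu\int_0^\theta\langle q^2,\rho\rangle\,dr\ge0.$$
Next, $q_r+(wq)_x+\nu q_{xx}=0$, so that $\frac d{dr}\|q\|^2=-\langle q^2,w_x\rangle+2\nu\|q_x\|^2$. Therefore
$$\frac d{dr}\big(r\|q\|^2\big)=\langle q^2,\rho\rangle+2\nu r\|q_x\|^2\ge\langle q^2,\rho\rangle.$$
Integrating over $(0,\theta)$ gives the second bound. ∎

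### 3.2 An upper bound for every viscosity

Under the assumptions of Lemma 2, write $\theta=\tau-s$, and let $D_s$ be the form of Lemma 3 for $f=y(s)$. Expanding the square shows that, for all $c\in L^2$,
$$
\langle c,\partial_sY\rangle+\frac\theta{2\alpha}\langle c^2,Y_x\rangle-\frac\alpha2\|u\|^2
=\frac1{2\alpha}\Big(\|c\|^2-\|\alpha u-P(s)^*c\|^2-D_s(c)\Big).\tag{8}
$$

**Proposition 4.** *In both cases (P) and (D), for all $\nu,\alpha,\tau>0$ and $y_0,\psi\in L^2$,*
$$\Lambda_\nu(\tau,\psi)\le W(\tau,\psi,F_\nu(\tau)).$$

*Proof.* By density we may take $y_0$ and $u$ smooth. Let $c(s)=a(\tau-s)$, so that $\partial_sc=-\frac\theta{2\alpha}(c^2)_x$. Testing this equation with the smooth function $Y$ gives
$$
\langle\psi,y(\tau)\rangle-\langle a(\tau),F_\nu(\tau)\rangle
=\int_0^\tau\Big(\langle c,\partial_sY\rangle+\frac\theta{2\alpha}\langle c^2,Y_x\rangle\Big)ds.
$$
We conclude with (8) and $D_s\ge0$. ∎

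**Remark.** Take $c=\partial_sY/(1-\theta Y_x)$ in the inequality $\langle c,P(s)u\rangle\le\|u\|\,\langle c^2,1-\theta Y_x\rangle^{1/2}$. The denominator is positive by the maximum principle for (6). We obtain
$$\int_0^\tau\!\!\int_{\mathbb T}\frac{(\partial_sY)^2}{1-(\tau-s)Y_x}\,dx\,ds\le\int_0^\tau\!\!\int_{\mathbb T}u^2\,dx\,ds.$$
The left-hand side is convex in $Y$ and does not contain $\nu$. This is the convex structure behind (2).

### 3.3 Sharpness of the bound

Identity (8) suggests the feedback $\alpha u=P(s)^*c$. To make $D_s(c)$ small we regularize the dual state by a viscosity $\varepsilon$. This creates an error which need not be small when a shock of $Y$ sits on a shock of $c$. In case (P) we cancel it by a random translation. In case (D) we impose conditions which give it a favorable sign.

**Theorem 5.** *Let $\alpha,\tau>0$ and $y_0,\psi\in L^2(\mathbb T)$. In case (D), assume that $\psi$ is odd and that, on $(0,1)$, $y_0$ is nonnegative and $\psi$ is nonnegative and concave. Then*
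$$\lim_{\nu\to0}\Lambda_\nu(\tau,\psi)=W(\tau,\psi,F(\tau)).$$
*If moreover $\psi$ is smooth on $\mathbb T$, then*
$$0\le W(\tau,\psi,F_\nu(\tau))-\Lambda_\nu(\tau,\psi)\le C\nu^{1/3},\tag{9}$$
*where $C$ depends only on $\alpha$, $\tau$, $\psi$ and a bound for $\|y_0\|$.*

*Proof.* We first prove (9), whose left inequality is Proposition 4. By $L^1$ contraction we may assume that $y_0$ is smooth.

*Step 1: the test function in case (P).* For $\varepsilon>0$ let $b(\theta)=-S^\varepsilon_{\theta^2/(2\alpha)}(-\psi)$. Then
$$
b_\theta=\frac\theta\alpha\big(bb_x+\varepsilon b_{xx}\big),\qquad|b|\le\|\psi\|_\infty,\qquad\frac{2\varepsilon}\alpha\int_0^\tau\theta\|b_x\|^2d\theta\le\|\psi\|^2.\tag{10}
$$
Let $B$ be a real Brownian motion, and set
$$\eta_s=\int_0^s\sqrt{2\varepsilon(\tau-r)/\alpha}\ dB_r,\qquad c(s,x)=b(\tau-s,x+\eta_s).$$
The Itô correction cancels the viscous term of (10), so that, with $\theta=\tau-s$,
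$$dc=-\frac\theta{2\alpha}(c^2)_x\,ds+c_x\,d\eta,\qquad c(0)=b(\tau),\qquad c(\tau)=\psi(\cdot+\eta_\tau).\tag{11}$$

*Step 2: the control.* Let $s_j=j\tau/n$, and define successively
$$u(s)=\alpha^{-1}P(s_j)^*c(s_j)\qquad\text{for }s\in[s_j,s_{j+1}).$$
This control is adapted and smooth in $x$. The maximum principle for (7) gives $|u|\le\|\psi\|_\infty/\alpha$.

For fixed $\nu$, parabolic Hölder estimates show that all the corresponding states lie in one compact subset of $C([0,\tau]\times\mathbb T)$. The paths of $c$ are continuous in $L^2$. By the energy estimate for (7), the map $(\theta,f,c)\mapsto P_\theta(f)^*c$ is continuous from $[0,\tau]\times C(\mathbb T)\times L^2$ to $L^2$. Uniform continuity on compact sets and dominated convergence therefore give
$$e_n:=\mathbb E\int_0^\tau\|\alpha u-P(s)^*c(s)\|^2ds\to0\quad\text{as }n\to\infty.$$

*Step 3: the payoff.* Apply the product rule to $\langle c,Y\rangle$, using (11) and Lemma 2. The stochastic integral has a bounded integrand, hence mean zero. By (8),
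$$
\mathbb E\Big[\langle c(\tau),y(\tau)\rangle-\frac\alpha2\int_0^\tau\|u\|^2\Big]
=\langle b(\tau),F_\nu(\tau)\rangle+\frac1{2\alpha}\Big(\int_0^\tau\|b\|^2d\theta-e_n-\mathbb E\int_0^\tau D_s(c)\,ds\Big).\tag{12}
$$
There are three errors to estimate.

- By Lemma 3 and (10), $\frac1{2\alpha}\int_0^\tau D_s(c)\,ds\le\nu\|\psi\|^2/(2\varepsilon)$.
- By B3, $\|b(\theta)-a(\theta)\|_{L^1}\le C\sqrt\varepsilon$. The functions $a$, $b$ and, by (4), $F_\nu(\tau)$ are uniformly bounded. Replacing $b$ by $a$ in the first two terms on the right of (12) thus costs at most $C\sqrt\varepsilon$.
- We have $\mathbb E\|c(\tau)-\psi\|\le\|\psi'\|\,\tau\sqrt{\varepsilon/\alpha}$ and $\|y(\tau)\|\le\|y_0\|+\tau\|\psi\|_\infty/\alpha$. Replacing $c(\tau)$ by $\psi$ thus costs at most $C\sqrt\varepsilon$.

Every realization of $u$ is an admissible control. Letting $n\to\infty$, we get
$$\Lambda_\nu(\tau,\psi)\ge W(\tau,\psi,F_\nu(\tau))-C\big(\sqrt\varepsilon+\nu/\varepsilon\big).$$
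The choice $\varepsilon=\nu^{2/3}$ gives (9).

*Step 4: case (D).* We repeat the construction with $\eta\equiv0$. By induction on $j$ and the maximum principle, $b$, $u$, $y$ and $Y$ are odd and nonnegative on $(0,1)$. The function $\zeta=b_{xx}$ vanishes at $0$ and $1$, and solves
$$\zeta_\theta=\frac\theta\alpha\big(b\zeta_x+3b_x\zeta+\varepsilon\zeta_{xx}\big).$$
Since $\psi$ is concave, $b_{xx}\le0$ on $(0,1)$. The right-hand side of (12) now contains the additional term
$$-\frac\varepsilon\alpha\int_0^\tau\theta\,\langle b_{xx}(\theta),Y(\tau-\theta)\rangle\,d\theta\ge0.$$
So (9) follows as before.

*Step 5: general $\psi$.* The function $\Lambda_\nu(\tau,\cdot)$ is convex and satisfies $|\Lambda_\nu|\le\|\psi\|\|y_0\|+\tau\|\psi\|^2/(2\alpha)$. It is therefore locally Lipschitz in $L^2$, uniformly in $\nu$. The limit follows from (9), (5), the continuity of $W$ and density. In case (D), admissible approximations of $\psi$ are obtained by applying the heat semigroup to the odd extension of $\min(\psi,Nx,N(1-x))$, with $N$ large. ∎

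### 3.4 Convex functionals and free time

Let $\phi:L^2(\mathbb T)\to\mathbb R$ be convex and continuous, with $\phi(f)\le K(1+\|f\|^2)$ for some $K>0$. We set
$$V(\tau)=\sup_{\psi\in L^2(\mathbb T)}\big\{W(\tau,\psi,F(\tau))-\phi^*(\psi)\big\}.$$

**Corollary 6.** *In both cases there are numbers $\delta_\nu\to0$ such that, whenever $J_\nu(\tau,u)\ge\phi(y_0)-1$ and $\psi\in\partial\phi(y(\tau))$,*
$$J_\nu(\tau,u)\le W(\tau,\psi,F(\tau))-\phi^*(\psi)+\delta_\nu\le V(\tau)+\delta_\nu.\tag{13}$$
*In case (P), for every $y_0\in L^2(\mathbb T)$,*
$$\lim_{\nu\to0}\ \sup J_\nu=\sup_{0\le\tau\le T}V(\tau)\in(-\infty,+\infty].$$

*Proof.* We have $\phi(y(\tau))=\langle\psi,y(\tau)\rangle-\phi^*(\psi)$. By Proposition 4, (13) holds with $\delta_\nu$ replaced by $\langle a(\tau)-\bar\psi,F_\nu(\tau)-F(\tau)\rangle$. In view of (5), it suffices to bound $\|a(\tau)-\bar\psi\|$ uniformly.

Let $\tau_0=\alpha/(8K)$. For $\tau\ge\tau_0$ the bound follows from (4). For $\tau\le\tau_0$,
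$$\phi(y_0)-1\le J_\nu(\tau,u)\le K(1+2\|y_0\|^2)-\frac\alpha4\int_0^T\|u\|^2dt,$$
so $u$ and $y(\tau)$ are bounded. Since $\phi$ is Lipschitz on bounded sets, $\psi$ is bounded, and $\|a(\tau)-\bar\psi\|\le\|\psi\|$. This proves (13).

As $J_\nu(0,0)=\phi(y_0)$, (13) gives $\limsup_\nu\sup J_\nu\le\sup V$. Conversely, $\sup J_\nu\ge\Lambda_\nu(\tau,\psi)-\phi^*(\psi)$ for all $(\tau,\psi)$, and Theorem 5 applies. ∎

## 4 The optimal time for the kinetic energy

From now on $\bar y_0=0$ and
$$\phi(f)=\tfrac12\|f-\bar f\|^2.$$
In case (D) this is $\frac12\int_0^1f^2$. The conjugate $\phi^*(\psi)$ equals $\frac12\|\psi\|^2$ if $\bar\psi=0$, and $+\infty$ otherwise.

Let $h$ be the periodic primitive of $y_0$ with $\min h=0$, and let $Z=\{h=0\}$. The function $H(t,\cdot)$ of B4 is nonnegative, vanishes exactly on $Z$, and is at most $1/(2t)$. Its mean is therefore
$$M(t):=\overline{H(t)}=\frac12\int_t^\infty\|F(s)\|^2ds.$$
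We define
$$R(t)=\frac{2M(t)}{t^2}-\frac2{9t^3},\qquad Q(t)=t^2\|F(t)\|^2+4tM(t).$$
For $\xi\in\mathbb T$, let $\psi_\xi$ be the periodic function equal to $\frac2\alpha(x-\xi)$ for $|x-\xi|<1$.

### 4.1 The value at a fixed time

**Proposition 7.** *(i) For $\tau>\alpha$,*
$$V(\tau)=\frac2{9\alpha^2}+\alpha R(\tau),$$
*and the maximizers in the definition of $V(\tau)$ are exactly the functions $\psi_\xi$ with $\xi\in Z$.*

*(ii) For $0<\tau\le\alpha$,*
$$V(\tau)=\sup\Big\{\langle g,F(\tau)\rangle-\frac12\Big(1-\frac\tau\alpha\Big)\|g\|^2\ :\ \bar g=0,\ g_x\ge-\frac{2\alpha}{\tau^2}\Big\}.$$
*In particular, $V\le\max\big(\|y_0\|^2,\ 8\|y_0\|/(\sqrt3\,\alpha)\big)$ on $[0,\alpha]$.*

*Proof.* (i) Let $\bar\psi=0$, and let $\mu$ be the measure associated with $a(\tau)$ by Lemma 1. An integration by parts gives $\langle k(\cdot-\xi),F(\tau)\rangle=M(\tau)-H(\tau,\xi)$. By B1 and Lemma 1,
$$
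\begin{aligned}
\frac1{2\alpha}\int_0^\alpha\|a\|^2d\theta&\le\frac12\|\psi\|^2,\\
\frac1{2\alpha}\int_\alpha^\tau\|a\|^2d\theta&\le\frac1{2\alpha}\int_\alpha^\tau\frac{4\alpha^2}{3\theta^4}\,d\theta=\frac2{9\alpha^2}-\frac{2\alpha}{9\tau^3},\\
\langle a(\tau),F(\tau)\rangle&=\frac{2\alpha}{\tau^2}\Big(M(\tau)-\int H(\tau,\xi)\,d\mu(\xi)\Big)\le\frac{2\alpha M(\tau)}{\tau^2}.
\end{aligned}\tag{14}
$$
Summing these gives the upper bound for $V(\tau)$.

Write $\sigma=\theta^2/(2\alpha)$ and $\sigma_0=\alpha/2$, so that $\sigma=\sigma_0$ when $\theta=\alpha$. The dual state issued from $\psi_0$ is odd. On $(0,1)$ it is given by
$$a=\min\Big(\frac x{\sigma_0-\sigma},\frac{1-x}\sigma\Big)\ \text{ for }\sigma<\sigma_0,\qquad a=\frac{1-x}\sigma\ \text{ for }\sigma\ge\sigma_0.$$
Its norm is constant for $\sigma\le\sigma_0$, and it equals $k/\sigma$ afterwards. By translation, the three inequalities (14) are equalities for $\psi_\xi$ when $\xi\in Z$.

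Conversely, suppose that they are equalities for some $\psi$. By the second one, continuity in $\theta$ and Lemma 1, we have $a(\alpha)=k(\cdot-\xi)/\sigma_0$ for some $\xi$. Then $\mu=\delta_\xi$, and the third equality gives $\xi\in Z$. The first gives $\|a(\theta)\|=\|a(\alpha)\|$ on $[0,\alpha]$.

Translate so that $\xi=0$. Let $\Psi$ be a primitive of $\psi$, and set
$$A(x)=\max_z\Big(\Psi(z)-\frac{(x-z)^2}{2\sigma_0}\Big).$$
We choose the additive constant in $\Psi$ so that $A(0)=0$. Then $\Psi(z)\le z^2/(2\sigma_0)$ on $[-1,1]$. By B4, $A'=k/\sigma_0$, so that $\bar A=1/(3\sigma_0)$. By B4 again,
$$\bar A-\bar\Psi=\frac12\int_0^{\sigma_0}\|a\|^2d\sigma=\frac1{6\sigma_0}.$$
Hence $\bar\Psi=1/(6\sigma_0)$, which is also the mean of $z^2/(2\sigma_0)$ on $[-1,1]$. The two functions coincide, and $\psi=\psi_0$.

(ii) For the upper bound, take $g=a(\tau)$ and use $\|g\|\le\|a(\theta)\|\le\|\psi\|$. For the lower bound it suffices, by density, to consider smooth $g$ with $g_x>-1/\sigma$, where $\sigma=\tau^2/(2\alpha)$. Then $S_rg$ is a classical solution for $0\le r\le\sigma$. Its time reversal is the dual state issued from $\psi=S_\sigma g$, which has constant norm and satisfies $a(\tau)=g$. This backward construction is familiar from [1, 6].

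Finally, $V(0)=\frac12\|y_0\|^2$, and Young's inequality gives $V(\tau)\le\|y_0\|^2$ for $\tau\le\alpha/2$. For $\alpha/2\le\tau\le\alpha$, Lemma 1 gives $\|g\|\le8/(\sqrt3\,\alpha)$. ∎

### 4.2 Optimality conditions

For $\tau>\alpha$, the time enters $V$ only through $R$, which does not depend on $\alpha$. Let $\ell_i$ be the lengths of the connected components of $\mathbb T\setminus Z$, and set
$$\kappa=\sum_i(\ell_i/2)^3\in[0,1].$$
Thus $\kappa=1$ when $h$ has a single minimum point.

**Lemma 8.** *We have $R'(t)=\big(\frac23-Q(t)\big)/t^4$. The function $Q$ is continuous and nondecreasing, with $Q(0^+)=0$ and $Q(\infty)=\kappa$. It is strictly increasing as long as $Q<\kappa$.*

*Proof.* The formula for $R'$ follows from $M'=-\frac12\|F\|^2$. Continuity and $Q(0^+)=0$ follow from B1. Let $m(t)=tM(t)$. This is the mean in $x$ of
$$\min_z\Big(t\,h(z)+\frac12(x-z)^2\Big).$$
Hence $m$ is concave and nondecreasing, and it converges to the mean of $\frac12\operatorname{dist}(\cdot,Z)^2$, which is $\kappa/6$. In particular $tm'(t)\to0$ as $t\to\infty$. Now
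$$Q=4m+2(m-tm'),$$
and both terms are nondecreasing. So $Q$ is nondecreasing and $Q(\infty)=\kappa$.

If $Q(t_1)=Q(t_2)$ with $t_1<t_2$, then $m$ is constant on $[t_1,t_2]$. Being concave and nondecreasing, it is then constant on $[t_1,\infty)$, so that $Q(t_2)=\kappa$. ∎

If $\kappa>\frac23$, we let $\tau_*$ be the unique solution of $Q(\tau_*)=\frac23$, which is equation (3). If $\kappa<\frac23$, we set $\tau_*=\infty$. In both situations $R$ increases strictly before $\tau_*$ and decreases strictly after it. We exclude $\kappa=\frac23$, because $R$ can then be constant for large $t$. Set
$$
\hat\tau=\min(T,\tau_*),\qquad
\alpha_0=\min\Big(\frac{\hat\tau}2,\frac1{25\|y_0\|}\Big),\qquad
\Gamma(\alpha)=\frac8{9\alpha^3}-2R(\hat\tau).
$$

#### 4.2.1 Case of a priced control

**Theorem 9.** *In case (P), let $\bar y_0=0$. In case (D), let $y_0\ge0$ on $(0,1)$, with $y_0\ne0$. Assume that $\kappa\ne\frac23$ and $0<\alpha<\alpha_0$. Then*
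$$\lim_{\nu\to0}\ \sup J_\nu=v(\alpha):=\frac2{9\alpha^2}+\alpha R(\hat\tau).$$
*Every asymptotically optimal family $(\tau_\nu,u_\nu)$, with states $y_\nu$, satisfies*
$$
\tau_\nu\to\hat\tau,\qquad\int_0^T\|u_\nu\|^2dt\to\Gamma(\alpha),\qquad
\min_{\xi\in Z}\big\|y_\nu(\tau_\nu)-\overline{y_\nu(\tau_\nu)}-\psi_\xi\big\|\to0.
$$
*In case (D), $y_\nu(\tau_\nu)\to2x/\alpha$ in $L^2(0,1)$.*

*Proof. The value and the time.* Since $M\ge0$ and $\alpha<\hat\tau/2$, we have $V(\hat\tau)=v(\alpha)\ge7/(36\alpha^2)$. On $[0,\alpha]$, Proposition 7(ii) and $\alpha\|y_0\|<1/25$ give
$$V\le\frac8{25\sqrt3\,\alpha^2}<\frac7{36\alpha^2}.$$
By Proposition 7(i) and Lemma 8, the maximum of $V$ on $[0,T]$ is therefore $v(\alpha)$, and every maximizing sequence converges to $\hat\tau$.

Inequality (13) gives $\limsup_\nu\sup J_\nu\le v(\alpha)$. For the converse, we use
$$\sup J_\nu\ge\Lambda_\nu(\hat\tau,\psi_\xi)-\tfrac12\|\psi_\xi\|^2,\qquad\xi\in Z,$$
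together with Theorem 5. In case (D) we take $\xi=0$. This point belongs to $Z$ because $y_0\ge0$, and $\psi_0$ is nonnegative and concave on $(0,1)$. Thus $\sup J_\nu\to v(\alpha)$. Using (13) again, $V(\tau_\nu)\to v(\alpha)$, and so $\tau_\nu\to\hat\tau$.

*The control energy.* Let $E_\nu=\int_0^T\|u_\nu\|^2dt$. Using $(\tau_\nu,u_\nu)$ as a competitor for another price $\alpha'\in(0,\alpha_0)$ gives
$$v(\alpha')-v(\alpha)\ge\limsup_{\nu\to0}\ \tfrac12(\alpha-\alpha')E_\nu.$$
Letting $\alpha'\to\alpha$ from either side, we obtain $E_\nu\to-2v'(\alpha)=\Gamma(\alpha)$.

*The profile.* Let $\psi^\nu=y_\nu(\tau_\nu)-\overline{y_\nu(\tau_\nu)}$, which is the gradient of $\phi$ at $y_\nu(\tau_\nu)$. It is bounded in $L^2$ because $E_\nu$ is bounded. By (13),
$$W(\tau_\nu,\psi^\nu,F(\tau_\nu))-\tfrac12\|\psi^\nu\|^2\to V(\hat\tau).\tag{15}$$
Take a subsequence with $\psi^\nu\rightharpoonup\psi$. The primitives converge uniformly. By B4, B2 and Helly's theorem, the dual states converge in $L^2$, locally uniformly in $\theta>0$. Hence
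$$W(\tau_\nu,\psi^\nu,F(\tau_\nu))\to W(\hat\tau,\psi,F(\hat\tau)).$$
Since $\|\psi\|\le\liminf\|\psi^\nu\|$, (15) shows that $\psi$ is a maximizer for $V(\hat\tau)$ and that $\|\psi^\nu\|\to\|\psi\|$. By Proposition 7(i), $\psi^\nu\to\psi_\xi$ strongly for some $\xi\in Z$.

In case (D) the limit is odd, so $\xi\in\{0,1\}$. As $h(1)=\int_0^1y_0>0$, we have $\xi=0$. ∎

#### 4.2.2 Case of an energy constraint

We now replace the price by the constraint used in [7]:
$$\max_{\tau\in[0,T],\,u}\ \phi(y(\tau))\qquad\text{subject to}\quad\int_0^T\|u\|^2dt\le\gamma.\tag{16}$$

**Corollary 10.** *Let $y_0$ be as in Theorem 9, with $\kappa\ne\frac23$, and let $\gamma>\Gamma(\alpha_0)$. As $\nu\to0$, the value of (16) converges to*
$$\frac{3^{1/3}}2\big(\gamma+2R(\hat\tau)\big)^{2/3}.$$
*Asymptotically optimal families for (16) satisfy the conclusions of Theorem 9 with $\alpha=\Gamma^{-1}(\gamma)$. In particular $\tau_\nu\to\hat\tau$.*

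*Proof.* The function $\Gamma$ is decreasing and $\Gamma(0^+)=\infty$, so $\alpha=\Gamma^{-1}(\gamma)$ lies in $(0,\alpha_0)$. The value of (16) is at most $\sup J_\nu+\alpha\gamma/2$. This tends to $v(\alpha)+\alpha\Gamma(\alpha)/2=2/(3\alpha^2)$, which is the stated expression.

For $\alpha'\in(\alpha,\alpha_0)$, asymptotically optimal controls for the price $\alpha'$ are feasible for small $\nu$, and their peaks tend to $2/(3\alpha'^2)$. Letting $\alpha'\downarrow\alpha$ proves the limit.

Finally, an asymptotically optimal family for (16) satisfies
$$J_\nu\ge\frac2{3\alpha^2}-\frac{\alpha\gamma}2-o(1)=v(\alpha)-o(1),$$
so Theorem 9 applies to it. ∎

In this regime, the initial state and the horizon affect the peak energy only through the correction $2R(\hat\tau)$ to the budget.

### 4.3 Illustrations

All the examples are in case (D).

**A linear profile.** Let $y_0=\lambda x$ with $\lambda>0$. Then $F=\lambda x/(1+\lambda t)$ and $Q=\frac13(r^2+2r)$, where $r=\lambda t/(1+\lambda t)$. Hence
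$$\tau_*=\frac{1+\sqrt3}\lambda.$$

For this example, the energy in Theorem 9 can be checked on an explicit inviscid motion reaching $2x/\alpha$ at a time $\tau>\alpha$. Each controlled particle has a constant acceleration.

- The particles starting in $[0,1/(1+\lambda\tau)]$ are accelerated so as to reach $x=1$ at time $\tau$. This costs $\dfrac{2(4+\lambda\tau)}{9\tau^3(1+\lambda\tau)}$.
- At each time $\tau-\theta$ with $\alpha<\theta<\tau$, a particle leaves $x=0$ from rest with acceleration $2/\theta^2$. This costs $\frac49(\alpha^{-3}-\tau^{-3})$.
- At time $\tau-\alpha$, a fan of particles leaves $x=0$ with accelerations between $0$ and $2/\alpha^2$. This costs $\frac49\alpha^{-3}$.

The sum is $\frac89\alpha^{-3}-2R(\tau)$, as predicted. The peak is made entirely by the last family, while the first two clear the way for it. The initial flow helps only with this clearing, which explains why the best time does not depend on $\alpha$.

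**A constant profile.** Let $y_0=\lambda>0$. Then $F=\min(x/t,\lambda)$, and $Q=2\lambda t-\lambda^2t^2$ for $\lambda t\le1$. Hence
$$\tau_*=\frac1\lambda\Big(1-\frac1{\sqrt3}\Big).$$

**When it pays to wait.** Let $y_0\ge0$ be nonzero, and let $d$ be the left end of its support in $[0,1]$. Then $Z=[-d,d]$ and $\kappa=(1-d)^3$. For $\alpha<\alpha_0$ there is therefore a threshold
$$d_*=1-(2/3)^{1/3}\approx0.126.$$
If $d<d_*$, the limiting optimal time is the same finite $\tau_*$ for all horizons $T\ge\tau_*$. If $d>d_*$, it is the final time $T$, however large $T$ is. The initial state used in [7] is positive on $(0,1)$. With control and observation on the whole interval, it belongs to the first class.
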